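\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\spr}{\mathrm{spr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\W}{\mathcal{W}}

\title{\bf Determinant--Rank Formulas for Mean Square Stabilization of Discrete-time Markov Jump Systems with Multiplicative Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean square stabilizability of a jump system is usually characterized by the solvability of a Riccati equation, which does not reveal how much noise a given plant can tolerate. This article eliminates the Riccati equation for systems in which one scalar white noise multiplies the input vector. For arbitrary mode-dependent matrices and an arbitrary finite Markov chain, we prove an exact formula for the best mean square rate of controllers having a finite preview of the modes. The formula compares, on each subspace, the open-loop growth of volume with the ranks of the actuators acting there. If the state matrix is common to all modes, it reduces to a maximum of finitely many spectral radii of weighted transition matrices.

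Without preview, for a common state matrix and independent identically distributed modes, we give two-sided bounds. They yield the exact rate when the actuator ranges are nested or the state matrix is a multiple of the identity. In particular, we obtain the critical packet loss probability of the modified algebraic Riccati equation in closed form for every stabilizable pair, extending the classical formulas for rank-one and invertible input matrices.
\end{abstract}

\section{Introduction}

Actuators fail and are repaired, and the links that drive them fade or lose packets. A Markov jump linear system (MJLS) with multiplicative noise models both effects: the chain records which actuators are available, and the noise describes how reliably a command is executed. See \cite{CFM} for the general theory of MJLS.

For such systems, Li, Han and Zhang \cite{LHZ} studied linear quadratic control with indefinite weights. Building on \cite{ACZ}, they shifted the cost to a definite one and related mean square stabilizability to the maximal solution of a generalized algebraic Riccati equation with Markov jump (GARE-MJ). Their aim was a stabilization condition that is easy to verify. The optimal decay rate, for systems without jumps, has recently been studied in \cite{JNW}. A Riccati condition, however, leaves a basic question unanswered: which properties of the plant and the actuators decide whether the equation is solvable?

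Explicit answers are known in special cases. Suppose that the input of a stabilizable, unstable pair $(A,C)$ is lost independently with probability $\kappa$. The critical probability satisfies
\begin{equation}\label{old}
\mathcal{M}(A)^{-2}\le \kappa_c\le \spr(A)^{-2},
\end{equation}
where $\mathcal{M}(A)$ is the product of the moduli of the unstable eigenvalues. The left bound is attained when $C$ has rank one and the right bound when $C$ is invertible. In the remaining cases $\kappa_c$ is computed by bisection on a linear matrix inequality \cite{Sin,Sch,Elia}. For several independent channels, \cite{XXQ} found the least total capacity when the designer may allocate it freely. The case of an actuation direction distributed uniformly on the sphere was treated in \cite{ACR}. For the dual problem of Kalman filtering with randomly missing or switching sensors, sharp thresholds were obtained in \cite{MS,PS,MSRF}. Those filtering results concern a fixed state matrix and no further multiplicative noise.

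We consider systems in which one scalar noise multiplies the whole input vector, with no state-dependent noise. The contributions are as follows.
\begin{itemize}
\item For arbitrary mode-dependent matrices and any finite chain, Theorem 2 gives the best mean square rate of controllers with finite mode preview. The formula contains only determinants and ranks of open-loop matrices. Invertibility, commutativity and irreducibility are not assumed.
\item Theorem 3 evaluates this rate by a finite formula when the state matrix is common to all modes. Theorem 4 expresses it by singular values for almost all mode-dependent matrices, provided that the noise levels are positive.
\item Theorem 5 treats controllers without preview, as in \cite{LHZ}, for a common state matrix and independent identically distributed (i.i.d.) modes. It gives the exact rate for nested actuator ranges, and a Brascamp--Lieb dimension condition when the state matrix is a multiple of the identity.
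\end{itemize}
Already for one mode, the result closes the gap in (\ref{old}):
\begin{equation}\label{kc}
\kappa_c=\min_{W}\ \big|\det(A'|_W)\big|^{-2/\dim(C'W)},
\end{equation}
where $W$ runs over the subspaces of $\mathbb{C}^n$ with $A'W=W$ and $C'W\ne0$. We are not aware of an earlier statement of this formula. For a general chain without preview, our results give only a necessary condition.

Section 2 states the problem and treats the finite horizon. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes.

We use the following notation.\\
$Y'$, $Y^*$, $Y^\dagger$: the transpose, conjugate transpose and Moore--Penrose inverse of $Y$;\\
$\|Y\|$, $\spr(Y)$: the spectral norm and spectral radius of $Y$;\\
$Y\ge0$ $(Y>0)$: $Y$ is Hermitian and positive semi-definite (positive definite);\\
$|x|_P^2$: the quadratic form $x^*Px$;\\
$\E_i$: expectation when the initial mode is $i$.\\
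Subspaces are complex. We put $0^0=1$ and $0\log0=0$, and a maximum over the empty set is $0$.

\section{Preliminaries}

Consider the system
\begin{equation}\label{sys}
x(k+1)=A_{\theta(k)}x(k)+\big(1+\sigma_{\theta(k)}\omega(k)\big)C_{\theta(k)}u(k),\qquad x(0)=x_0\in\mathbb{R}^n .
\end{equation}
Here $\theta(k)$ is a Markov chain on $\{1,\dots,L\}$ with transition matrix $\rho=(\rho_{ij})$. The scalars $\omega(k)$ are i.i.d.\ with mean $0$ and variance $1$, and are independent of the chain. The coefficients are $A_i\in\mathbb{R}^{n\times n}$, $C_i\in\mathbb{R}^{n\times m_i}$ and $\sigma_i\ge0$. This is the model of \cite{LHZ} with $B_i=0$ and $D_i=\sigma_iC_i$. Put
\[
\kappa_i=\frac{\sigma_i^2}{1+\sigma_i^2}\in[0,1),\qquad \rk_i(W)=\dim(C_i'W).
\]
If the multiplier in (\ref{sys}) is a normalized Bernoulli variable, then $\kappa_i$ is the loss probability.

\medskip\noindent
{\bf Definition 1}\ \ A controller with \emph{preview} $h\ge0$ is a feedback $u(k)=F_{\theta(k),\dots,\theta(k+h)}x(k)$ with constant gains. Let $r_h$ be the infimum of the numbers $\lambda>0$ for which some such controller gives $\sup_k\lambda^{-k}\E_i|x(k)|^2<\infty$ for all $x_0$ and $i$. Put $r_\infty=\inf_h r_h$.

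\medskip
The noise is never previewed. With constant gains, the second moments obey a finite-dimensional linear recursion, so mean square stability is automatically exponential. Hence (\ref{sys}) is mean square stabilizable in the sense of \cite{LHZ} if and only if $r_0<1$. We always have $r_0\ge r_\infty$. Equality holds if $\rho$ is a permutation matrix, which covers time-invariant and periodic systems.

\medskip\noindent
{\bf Problem 1}\ \ Express these optimal rates through the open-loop data.

\medskip
We begin with a finite-horizon version.

\medskip\noindent
{\bf Problem$^*$}\ \ Minimize $\E[\,|x(N)|^2\mid\theta\,]$ when $u(k)$ may be any measurable function of $x_0$, of $\omega(0),\dots,\omega(k-1)$, and of the entire mode path $\theta$.

\medskip
For $P\ge0$ define
\[
T_i(P)=A_i'\big[P-(1-\kappa_i)PC_i(C_i'PC_i)^\dagger C_i'P\big]A_i .
\]
Completing the square gives
\begin{equation}\label{var}
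x^*T_i(P)x=\min_u\big\{|A_ix+C_iu|_P^2+\sigma_i^2|C_iu|_P^2\big\},
\end{equation}
with minimizer $u=-(1-\kappa_i)(C_i'PC_i)^\dagger C_i'PA_ix$. Thus $T_i$ is monotone, positively homogeneous and superadditive, and $0\le T_i(P)\le A_i'PA_i$. The map need not be continuous at a singular $P$. However, (\ref{var}) is upper semicontinuous in $P$, so the relation $T_i(P)\ge X$ is closed in $(P,X)$.

\medskip\noindent
{\bf Lemma 1}\ \ Let $Z\in\mathbb{C}^{n\times d}$ and let $H\ge0$ be $d\times d$. Let $\Pi_i$ be the orthogonal projector onto the range of $H^{1/2}Z^*C_i$, and put $K_i=I-(1-\kappa_i)\Pi_i$. Then
\begin{gather}
T_i(ZHZ^*)=(A_i'Z)\,H^{1/2}K_iH^{1/2}\,(A_i'Z)^*,\label{fac}\\
\det(H^{1/2}K_iH^{1/2})=\kappa_i^{\,\mathrm{rank}(C_i'Z)}\det H.\label{det}
\end{gather}

\emph{Proof.} With $Y=H^{1/2}Z^*C_i$ we have $\Pi_i=Y(Y^*Y)^\dagger Y^*$, and substitution gives (\ref{fac}). If $H$ is singular, both sides of (\ref{det}) vanish. Otherwise $K_i$ has the eigenvalue $\kappa_i$ with multiplicity $\mathrm{rank}(C_i'Z)$, and its other eigenvalues equal $1$. \hfill$\Box$

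\medskip
Next we recall the connection with the cost
$J=\E\sum_{k\ge0}[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)]$, where $Q_i$ and $R_i$ are only symmetric. For a symmetric tuple $P=(P_1,\dots,P_L)$ write
\[
\mathcal{E}_i(P)=\sum_j\rho_{ij}P_j,\quad M_i(P)=C_i'\mathcal{E}_i(P)A_i,\quad \Upsilon_i(P)=R_i+(1+\sigma_i^2)C_i'\mathcal{E}_i(P)C_i .
\]
The GARE-MJ is
\begin{equation}\label{gare}
P_i=A_i'\mathcal{E}_i(P)A_i+Q_i-M_i(P)'\Upsilon_i(P)^{-1}M_i(P),\qquad \Upsilon_i(P)>0 .
\end{equation}

\noindent
{\bf Assumption 1}\ \ There is a symmetric tuple $\tilde P$ such that, for all $i$,
\[
\Xi_i=\begin{bmatrix}A_i'\mathcal{E}_i(\tilde P)A_i+Q_i-\tilde P_i&M_i(\tilde P)'\\ M_i(\tilde P)&\Upsilon_i(\tilde P)\end{bmatrix}>0 .
\]

This is the strict form of the matrix inequality in \cite{LHZ}. For positive definite weights it holds with $\tilde P=0$. It is needed only for statements about (\ref{gare}). The following lemma is standard, and the shift in its proof comes from \cite{ACZ,LHZ}.

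\medskip\noindent
{\bf Lemma 2}\ \ Let Assumption 1 hold. Suppose that some feedback $u(k)=F_{k,\theta(k)}x(k)$ with bounded gains gives $\sum_k\E_i|x(k)|^2<\infty$ for all $x_0$ and $i$. Then (\ref{gare}) has a solution whose constant gain $F_i=-\Upsilon_i^{-1}M_i$ is exponentially mean square stabilizing. This gain minimizes $J$ among causal controls with $\sum_k\E(|x(k)|^2+|u(k)|^2)<\infty$.

\medskip
\emph{Proof.} Consider the $N$-step problem with weight $\Xi_{\theta(k)}$ on $(x(k),u(k))$ and no terminal cost. Its optimal cost matrices increase with $N$, and the cost of the given feedback bounds them. Their limit $X$ satisfies
\[
x'X_ix=\min_u\Big\{\big|(x',u')'\big|^2_{\Xi_i}+|A_ix+C_iu|^2_{\mathcal{E}_i(X)}+\sigma_i^2|C_iu|^2_{\mathcal{E}_i(X)}\Big\}.
\]
Choose $\varepsilon>0$ with $\Xi_i\ge\varepsilon I$ for all $i$. Then $X_i\ge\varepsilon I$. Under the minimizing gain, $\E|x(k)|^2_{X_{\theta(k)}}$ decreases by at least $\varepsilon\E|x(k)|^2$ at each step, so it decays exponentially. By the definition of $\Xi_i$, the tuple $P=X+\tilde P$ solves (\ref{gare}) with the same gain. Finally, completing squares gives
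$J=\E[x_0'P_{\theta(0)}x_0]+\sum_k\E|u(k)-F_{\theta(k)}x(k)|^2_{\Upsilon_{\theta(k)}}$. \hfill$\Box$

\medskip\noindent
{\bf Remark 1}\ \ The windows $(\theta(k),\dots,\theta(k+h))$ of positive probability form a finite Markov chain. Apply Lemma 2 to this chain, with identity weights and with $(A_i,C_i)$ divided by $\sqrt\lambda$. It follows that $r_h\le\lambda$ whenever bounded time-varying gains with preview $h$ give $\sum_k\lambda^{-k}\E_i|x(k)|^2<\infty$ for all $x_0$ and $i$.

\medskip
We now define the open-loop quantity that will replace the Riccati recursion.

\medskip\noindent
{\bf Definition 2}\ \ Given a mode path $\theta$ and a matrix $Z\in\mathbb{C}^{n\times d}$ with $Z^*Z=I$, put $Z_N=Z$ and $Z_k=A_{\theta(k)}'Z_{k+1}$. Define
\begin{equation}\label{G}
G_N(\theta)=\max_{1\le d\le n}\ \sup_{Z}\ \bigg[\det(Z_0^*Z_0)\prod_{k=0}^{N-1}\kappa_{\theta(k)}^{\,\mathrm{rank}(C_{\theta(k)}'Z_{k+1})}\bigg]^{1/d}.
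\end{equation}

The determinant measures how the open loop expands the $d$ coordinates $Z_k^*x(k)$. Each independent input direction that acts on these coordinates contributes one factor $\kappa_{\theta(k)}$.

\medskip\noindent
{\bf Theorem 1}\ \ The optimal value of Problem$^*$ is $x_0'P_N(\theta)x_0$, where
\[
P_N(\theta)=T_{\theta(0)}\circ\cdots\circ T_{\theta(N-1)}(I).
\]
It is attained by a linear feedback whose gain at time $k$ depends only on $\theta(k),\dots,\theta(N-1)$. Moreover,
\begin{equation}\label{low}
G_N(\theta)\le\|P_N(\theta)\| .
\end{equation}

\emph{Proof.} Given $\theta$ and the past noise, the conditional expectation of $|x(k+1)|_P^2$ is the expression minimized in (\ref{var}). Backward induction proves the first two statements.

Since $I\ge ZZ^*$, monotonicity and Lemma 1 give $P_N(\theta)\ge Z_0H_0Z_0^*$, where $H_0\ge0$ and $\det H_0$ is the product over $k$ in (\ref{G}). Therefore
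\[
\|P_N(\theta)\|\ge\|H_0^{1/2}Z_0^*Z_0H_0^{1/2}\|\ge[\det(Z_0^*Z_0)\det H_0]^{1/d}.
\]
This proves (\ref{low}). \hfill$\Box$

\section{Main Result}

The bound (\ref{low}) retains only the ranks of the actuators on each subspace. The next theorem shows that it nevertheless has the correct exponential rate.

\medskip\noindent
{\bf Theorem 2}\ \ For arbitrary $A_i$, $C_i$, $\sigma_i\ge0$ and $\rho$,
\begin{equation}\label{main}
r_\infty=\lim_{N\to\infty}\Big(\max_i\E_iG_N\Big)^{1/N}=\inf_{N\ge1}\Big(\max_i\E_iG_N\Big)^{1/N}.
\end{equation}
Furthermore, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some controller with finite preview stabilizes (\ref{sys}) in the mean square sense.
\item[(ii)] Some controller with the information of Problem$^*$ gives $\E_i|x(k)|^2\to0$ for all $x_0$ and $i$.
\item[(iii)] $\max_i\E_iG_N<1$ for some $N$.
\end{itemize}

The proof needs some preparation. Put $a_N=\max_i\E_i\|P_N\|$. Monotonicity, homogeneity and the Markov property give $a_{N+N'}\le a_Na_{N'}$. Hence
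\[
r:=\lim_N a_N^{1/N}=\inf_N a_N^{1/N}
\]
exists. For a subspace $W$ of dimension $d\ge1$ with orthonormal basis $Z$, put
\[
\varphi(i,W)=\frac1d\Big[\log\det(Z^*A_iA_i'Z)+\rk_i(W)\log\kappa_i\Big]\in[-\infty,\log\bar a],
\]
where $\bar a=\max\{1,\|A_1\|^2,\dots,\|A_L\|^2\}$.

\medskip\noindent
{\bf Definition 3}\ \ A \emph{stationary subspace process} is a stationary random sequence $(\vartheta_k,W_k)_{k\ge0}$ of modes and nonzero subspaces such that, almost surely, $\dim W_k$ does not depend on $k$ and $A_{\vartheta_k}'W_{k+1}=W_k$. The sequence $\vartheta$ need not have the law of $\theta$.

\medskip\noindent
{\bf Lemma 3}\ \ Let $p\ge1$ and $\Gamma:\{1,\dots,L\}^p\to(0,\infty)$. Suppose that every stationary subspace process satisfies
\begin{equation}\label{H}
p\,\E\varphi(\vartheta_0,W_1)\le\E\log\Gamma(\vartheta_0,\dots,\vartheta_{p-1}).
\end{equation}
Then $r^p\le\max_i\E_i\Gamma(\theta(0),\dots,\theta(p-1))$.

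\medskip
\emph{Proof.} Fix $\varepsilon>0$. We claim that, for all sufficiently large $N$ and every mode sequence $\theta$,
\begin{equation}\label{unif}
\|P_N(\theta)\|\le e^{\varepsilon N}\prod_{k=0}^{N-1}\Gamma(\theta(k),\dots,\theta(k+p-1))^{1/p}.
\end{equation}
Suppose that (\ref{unif}) fails along a sequence of pairs $(N,\theta)$ with $N\to\infty$.

\emph{Step 1: a stationary limit.} For each such pair put $S_k=T_{\theta(k)}\circ\cdots\circ T_{\theta(N-1)}(I)$, with $S_N=I$. Since $S_0\ne0$, all the $S_k$ are nonzero. For $k<N$ define
\[
X_k=S_k/\tr S_k,\qquad t_k=\tr S_k/\tr S_{k+1}\in(0,\bar a].
\]
For $k\ge N$ put $X_k=I/n$ and $t_k=1$. Then $T_{\theta(k)}(X_{k+1})=t_kX_k$ for $k<N$.

The sequence $(\theta(k),X_k,t_k)_{k\ge0}$ is a point of the compact metrizable space
\[
\big(\{1,\dots,L\}\times\{X\ge0:\tr X=1\}\times[0,\bar a]\big)^{\mathbb{N}}.
\]
Take the uniform measure on its first $N$ shifts. A subsequence of these measures converges weakly to the law of a stationary process, which we denote by $(\vartheta_k,X_k,t_k)$. Since the relation $T_i(P)\ge X$ is closed,
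\begin{equation}\label{sub}
T_{\vartheta_k}(X_{k+1})\ge t_kX_k\quad\text{a.s.}
\end{equation}
Under the approximating measures, the mean of $\log t_0$ is $N^{-1}\log(\tr S_0/n)$. The function $\log t_0$ is upper semicontinuous and bounded above, and $\log\Gamma$ is continuous. The failure of (\ref{unif}) therefore gives
\begin{equation}\label{big}
\E\log t_0\ge\varepsilon+p^{-1}\E\log\Gamma(\vartheta_0,\dots,\vartheta_{p-1}).
\end{equation}
In particular, $\log t_0$ is integrable and $t_k>0$ a.s.

\emph{Step 2: the ranges form a stationary subspace process.} Let $W_k$ be the range of $X_k$. By (\ref{sub}), $t_kX_k\le A_{\vartheta_k}'X_{k+1}A_{\vartheta_k}$. Thus $W_k\subseteq A_{\vartheta_k}'W_{k+1}$ and $\dim W_k\le\dim W_{k+1}$. The two dimensions have the same law, so they are equal a.s. Call the common value $d$. The inclusion is then an equality.

\emph{Step 3: determinants.} Let $\psi_k$ be $1/d$ times the logarithm of the product of the nonzero eigenvalues of $X_k$. Then $-\infty<\psi_k\le0$. Both sides of (\ref{sub}) have range in $W_k$. Taking their determinants on $W_k$ and using Lemma 1, we obtain
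\[
\xi_k:=\log t_k-\varphi(\vartheta_k,W_{k+1})\le\psi_{k+1}-\psi_k .
\]
Hence $\sum_{k<N}\xi_k\le-\psi_0<\infty$ for all $N$. The negative part of $\xi_0$ is integrable. Birkhoff's ergodic theorem gives $\E\min(\xi_0,c)\le0$ for every $c>0$, and so $\E\xi_0\le0$. No integrability of $\psi_0$ is needed. We have shown that $\E\log t_0\le\E\varphi(\vartheta_0,W_1)$, which is incompatible with (\ref{H}) and (\ref{big}). This proves (\ref{unif}).

\emph{Step 4: expectation.} Let $\gamma=\max_i\E_i\Gamma$ and $N=bp$. Group the factors in (\ref{unif}) by the residue of $k$ modulo $p$. Each group involves $b$ consecutive disjoint blocks of modes, so the product of its $\Gamma$'s has expectation at most $\gamma^b$. H\"older's inequality gives $a_{bp}\le e^{\varepsilon bp}\gamma^b$. Let $b\to\infty$ and then $\varepsilon\to0$. \hfill$\Box$

\medskip
\emph{Proof of Theorem 2.} Consider any stationary subspace process. In Definition 2 take $N=p$ and an orthonormal basis $Z$ of $W_p$. Then $Z_k$ is a basis of $W_k$, and the determinant in $\varphi(\vartheta_k,W_{k+1})$ equals $\det(Z_k^*Z_k)/\det(Z_{k+1}^*Z_{k+1})$. These ratios telescope, so
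\[
\sum_{k<p}\varphi(\vartheta_k,W_{k+1})\le\log G_p(\vartheta).
\]
Thus (\ref{H}) holds for $\Gamma=G_p+\delta$ with any $\delta>0$. Letting $\delta\to0$ in Lemma 3 and using (\ref{low}), we get
\[
r^p\le\max_i\E_iG_p\le a_p\qquad(p\ge1).
\]
Hence the limit and the infimum in (\ref{main}) both equal $r$.

Next, apply the feedback of Theorem 1 on successive blocks of length $N$. It uses preview $N-1$, its gains take finitely many values, and it gives $\E_i|x(bN)|^2\le a_N^b|x_0|^2$. Within a block the second moment grows by at most a constant factor. Remark 1 yields $r_{N-1}\le a_N^{1/N}$, and so $r_\infty\le r$.

Conversely, take any controller with the information of Problem$^*$. Sum over the initial states $e_1,\dots,e_n$ and over the initial modes. Theorem 1 gives
\[
\sum_{i,x_0}\E_i|x(N)|^2\ge\sum_i\E_i\,\tr P_N\ge a_N\ge r^N .
\]
This proves $r_\infty\ge r$, and it shows that (ii) implies $r<1$. By (\ref{main}), the condition $r<1$ is equivalent to (iii) and implies (i). Clearly (i) implies (ii). \hfill$\Box$

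\medskip\noindent
{\bf Remark 2}\ \ Passing to stationary limits of normalized iterates is a classical device for products of random matrices, where it is used on projective space \cite{FK}. Here the iteration is nonlinear and discontinuous. The identity (\ref{det}) makes the device applicable, and subspaces of every dimension can contribute to the rate.

\medskip
Suppose now that $A_i=A$ for all $i$. Fix an integer $q\ge1$ such that $\lambda^q=\mu^q$ whenever $\lambda,\mu$ are nonzero eigenvalues of $A$ and $\lambda/\mu$ is a root of unity. One may take $q=1$ if no two distinct eigenvalues have such a ratio.

For $s\ge1$, let $\W_s$ be the set of nonzero subspaces $W$ with $(A')^sW=W$. For $W\in\W_q$ of dimension $d$, put $W^{(k)}=(A')^{q-k}W$ for $1\le k\le q$, and extend this sequence with period $q$. Define
\begin{gather*}
\Delta_k=\diag\Big(\kappa_i^{\,\rk_i(W^{(k)})/d}\Big)_{i=1}^L,\\
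\mathcal{R}(W)=\big|\det((A')^q|_W)\big|^{2/(qd)}\ \spr(\Delta_1\rho\,\Delta_2\rho\cdots\Delta_q\rho)^{1/q}.
\end{gather*}
The dimension, the determinant and the ranks take finitely many values as $W$ varies. We call their list the \emph{type} of $W$.

\medskip\noindent
{\bf Theorem 3}\ \ If $A_i=A$ for all $i$, then $r_\infty=\max_{W\in\W_q}\mathcal{R}(W)$. In particular, if $q=1$,
\begin{equation}\label{q1}
r_\infty=\max_{W\in\W_1}\ \big|\det(A'|_W)\big|^{2/\dim W}\ \spr\Big(\big[\kappa_i^{\,\rk_i(W)/\dim W}\rho_{ij}\big]_{i,j}\Big).
\end{equation}

We use two classical results.
\begin{itemize}
\item \emph{Skolem--Mahler--Lech theorem} \cite{EPSW}. Let $f(j)=\sum_l f_l(j)z_l^j$, where the $f_l$ are polynomials, the $z_l$ are nonzero, and no ratio of two distinct $z_l$ is a root of unity. Then $f$ either vanishes on all of $\mathbb{Z}$ or has finitely many integer zeros.
\item \emph{Borel's fixed point theorem} \cite{Bor}. A connected solvable complex linear algebraic group acting algebraically on a nonempty projective variety has a fixed point.
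\end{itemize}

\emph{Proof.} If $A$ is nilpotent, both sides are zero, so assume that it is not. For $W\in\W_q$ and a multiple $p$ of $q$, put
\[
g_{W,p}(\theta)=\big|\det((A')^p|_W)\big|^{2/d}\prod_{k<p}\kappa_{\theta(k)}^{\,\rk_{\theta(k)}(W^{(k+1)})/d}.
\]
The expectation under $\E_i$ of the product over $k$ is the $i$th row sum of $(\Delta_1\rho\cdots\Delta_q\rho)^{p/q}$. By Gelfand's formula,
\begin{equation}\label{gel}
\Big(\max_i\E_ig_{W,p}\Big)^{1/p}\to\mathcal{R}(W)\qquad(p\to\infty).
\end{equation}
An orthonormal basis of $W$ in (\ref{G}) shows that $G_p\ge g_{W,p}$. Hence $r_\infty\ge\mathcal{R}(W)$.

For the reverse inequality, consider the multiplicative group generated by the nonzero eigenvalues of $A$. Its torsion subgroup is finite. Let $p$ be a common multiple of $q$ and the order of that subgroup. Let $\mathcal{V}=(A')^n\mathbb{C}^n$ and $\Psi=(A')^p|_{\mathcal{V}}$. Then $\Psi$ is invertible, and its eigenvalues generate a torsion-free group.

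We verify (\ref{H}) for $\Gamma=\delta+\max_{W\in\W_q}g_{W,p}$. Take a stationary subspace process, of possibly random dimension $d$. Since $W_k=(A')^nW_{k+n}\subseteq\mathcal{V}$, we have $W_{jp}=\Psi^{-j}W_0$.

\emph{Step 1: volumes.} Let $\Lambda$ be the $d$th exterior power of $\Psi$. Let $w_0$ be a Pl\"ucker vector of $W_0$, so that $w_j=\Lambda^{-j}w_0$ represents $W_{jp}$. Let $\tau$ be the least modulus of an eigenvalue of $\Lambda$ in whose generalized eigenspace $w_0$ has a nonzero component. The variables $v_j=(2/d)\log(|w_j|/|w_{j+1}|)$ are bounded and stationary, and their averages converge to $(2/d)\log\tau$. Hence $\E v_0=\E[(2/d)\log\tau]$. The determinant terms in $\sum_{k<p}\varphi(\vartheta_k,W_{k+1})$ add up to $v_0$. Therefore
\begin{equation}\label{tau}
p\,\E\varphi(\vartheta_0,W_1)=\E\,\frac1d\Big[2\log\tau+\sum_{k<p}\rk_{\vartheta_k}\big((A')^{p-k-1}W_p\big)\log\kappa_{\vartheta_k}\Big].
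\end{equation}

\emph{Step 2: ranks.} Fix $i$ and $0\le s<p$, and let $Z$ be a basis of $W_0$. Every minor of $C_i'(A')^s\Psi^{-j}Z$, as a function of $j$, satisfies the hypothesis of the Skolem--Mahler--Lech theorem. So, for all large $j$, the rank $n_j$ of this matrix equals its maximum over $j\in\mathbb{Z}$. The sequence $n_j=\rk_i((A')^sW_{jp})$, $j\ge0$, is stationary. Thus $\mathrm{P}(n_j\ne n_{j+1})$ is independent of $j$ and tends to zero, so the sequence is a.s.\ constant. Consequently, almost surely,
\begin{equation}\label{ranks}
\rk_i\big((A')^s\Psi^jV\big)\le\rk_i\big((A')^sW_p\big)\qquad(1\le i\le L,\ 0\le s<p,\ j\in\mathbb{Z})
\end{equation}
holds for $V=W_p$.

\emph{Step 3: a periodic subspace.} Fix an outcome for which this holds. Let $\mathcal{Y}$ be the set of $d$-dimensional subspaces $V\subseteq\mathcal{V}$ with two properties: $V$ satisfies (\ref{ranks}), and its Pl\"ucker vector lies in the sum of the generalized eigenspaces of $\Lambda$ for eigenvalues of modulus at least $\tau$. Then $\mathcal{Y}$ is Zariski closed in the Grassmannian, contains $W_p$, and satisfies $\Psi\mathcal{Y}=\mathcal{Y}$.

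The Zariski closure of the group generated by $\Psi$ also preserves $\mathcal{Y}$. Its identity component is commutative and contains a positive power of $\Psi$. Borel's theorem therefore gives $V\in\mathcal{Y}$ with $(A')^{qe}V=V$ for some $e\ge1$.

By the choice of $q$, the map $z\mapsto z^e$ is injective on the spectrum of $(A')^q|_{\mathcal{V}}$, and its derivative does not vanish there. Hermite interpolation of its local inverses shows that $(A')^q|_{\mathcal{V}}$ is a polynomial in $(A')^{qe}|_{\mathcal{V}}$. Thus $V\in\W_q$.

The Pl\"ucker vector of $V$ is an eigenvector of $\Lambda$ with eigenvalue $\det(\Psi|_V)$, so $|\det(\Psi|_V)|\ge\tau$. By (\ref{ranks}) and $\kappa_i<1$, the integrand in (\ref{tau}) is at most $\log g_{V,p}(\vartheta)\le\log\Gamma$. This pointwise bound proves (\ref{H}).

Finally, Lemma 3 with $\delta\to0$ gives $r_\infty^p\le\sum_W\max_i\E_ig_{W,p}$, where the sum contains one subspace of each type. The number of types does not depend on $p$. Let $p\to\infty$ and use (\ref{gel}). \hfill$\Box$

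\medskip
For generic mode-dependent matrices, the supremum over subspaces can be removed. Let $\Phi_N=A_{\theta(N-1)}\cdots A_{\theta(0)}$, with singular values $s_1\ge\dots\ge s_n$.

\medskip\noindent
{\bf Theorem 4}\ \ Fix input dimensions $m_i\le n$. For Lebesgue almost every $(A_i,C_i)_{i=1}^L$, the following holds for every $\rho$ and all $\sigma_i>0$:
\begin{equation}\label{gen}
r_\infty=\max_{1\le d\le n}\ \lim_{N\to\infty}\bigg(\max_i\E_i\bigg[\Big(\prod_{l\le d}s_l(\Phi_N)^2\prod_{k<N}\kappa_{\theta(k)}^{\min(d,m_{\theta(k)})}\Big)^{1/d}\bigg]\bigg)^{1/N}.
\end{equation}

\emph{Proof.} In Definition 2, call a time $k$ \emph{deficient} if $\mathrm{rank}(C_{\theta(k)}'Z_{k+1})<\min(d,m_{\theta(k)})$. We claim that, for almost all data, there are fewer than $2^n$ deficient times, whatever $N$, $\theta$ and $Z$ are.

Fix $d$, a finite mode word and a set of $2^n$ times. Consider the complex data for which some $d$-dimensional subspace makes all these times deficient. They form a Zariski closed set, because the Grassmannian is projective. There are countably many such sets, so it suffices to find one system outside all of them.

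Take $A_i=A=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_t=2^{2^t}$. Let $C_i$ consist of the first $m_i$ columns of the Hilbert matrix, all of whose minors are nonzero. Let $Z$ have rank $d$, and let $l=\min(d,m_i)\ge1$. By the Cauchy--Binet formula, the leading $l\times l$ minor of $C_i'A^jZ$ is
\[
\sum_{|S|=l}c_S\Big(\prod_{t\in S}\lambda_t\Big)^j .
\]
The coefficients depend only on $l$ and $Z$, and are not all zero. The bases are distinct and positive. Applying Rolle's theorem to the real or imaginary part, this sum has fewer than $\binom nl$ real zeros $j$. Summing over $l$ proves the claim.

Let $\hat G_{N,d}$ be the random variable inside the expectation in (\ref{gen}). We have $Z_0=\Phi_N'Z$ and $\sup_Z\det(Z_0^*Z_0)=\prod_{l\le d}s_l(\Phi_N)^2$. The claim therefore gives
\[
\max_d\hat G_{N,d}\le G_N\le(\min_i\kappa_i)^{-2^n}\sum_d\hat G_{N,d}.
\]
Each limit in (\ref{gen}) exists by submultiplicativity, and Theorem 2 completes the proof. \hfill$\Box$

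\medskip\noindent
{\bf Remark 3}\ \ Preview is unnecessary in the dual problem. Consider an observer error
\[
e(k+1)=\big[A_{\theta(k)}'-(1+\sigma_{\theta(k)}\omega(k))F(k)C_{\theta(k)}'\big]e(k),
\]
where the gains depend on the modes but not on the noise. Start from covariance $I$. By (\ref{var}), the least covariance at time $N$, given the modes, is $T_{\theta(N-1)}\circ\cdots\circ T_{\theta(0)}(I)$. The optimal gains use only past and present modes. For an irreducible chain, Theorems 2--4 applied to the time-reversed chain give the growth rate of the expected covariance. The case $\sigma_i=0$ of Theorem 3 is thus a counterpart of the filtering thresholds in \cite{MS,PS,MSRF}. The role of roots of unity in that case is due to \cite{PS}.

\medskip
We turn to controllers without preview. Let $A_i=A$ and $\rho_{ij}=\pi_j$. For $W\in\W_1$ of dimension $d$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A'|_W$, and put
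\[
\beta_l=1-\sum_{i:\ \rk_i(W)\ge l}\pi_i(1-\kappa_i),\qquad l=1,\dots,d .
\]

\noindent
{\bf Theorem 5}\ \ If $A_i=A$ and $\rho_{ij}=\pi_j$ for all $i,j$, then
\begin{equation}\label{iid}
\max_{W\in\W_1}\Big(\prod_{l=1}^d|\lambda_l|^2\beta_l\Big)^{1/d}\ \le\ r_0\ \le\ \max_{W\in\W_1}\frac{\sum_{l=1}^d\beta_l}{\sum_{l=1}^d|\lambda_l|^{-2}} .
\end{equation}
The left inequality is an equality if the ranges of $C_1,\dots,C_L$ are totally ordered by inclusion. The right inequality is an equality if $A$ is a multiple of the identity.

\medskip
\emph{Proof.} Put $T=\sum_i\pi_iT_i$. When $\theta(0)$ has law $\pi$, backward induction shows that the least value of $\E|x(N)|^2$ without preview is $x_0'T^N(I)x_0$. Repeating the optimal gains on blocks and using Remark 1, we obtain
\[
r_0=\lim_N\|T^N(I)\|^{1/N}=\inf_N\|T^N(I)\|^{1/N}.
\]

Let $Z$ be an orthonormal basis of $W\in\W_1$, and write $A'Z=Z\hat A$. For $H>0$, Lemma 1 gives
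\begin{equation}\label{avg}
T(ZHZ^*)=Z\hat AH^{1/2}KH^{1/2}\hat A^*Z^*,\qquad K=\sum_i\pi_iK_i .
\end{equation}
The $\pi$-average of the increasingly ordered eigenvalue lists of the $K_i$ is $(\beta_1,\dots,\beta_d)$. By Ky Fan's theorem, this list majorizes the eigenvalues of $K$. The product of nonnegative numbers is Schur-concave (see \cite{MOA} for both facts). Hence
\begin{equation}\label{K}
\tr K=\sum_l\beta_l,\qquad \det K\ge\prod_l\beta_l .
\end{equation}
If the ranges of the $C_i$ are nested, so are those of the $\Pi_i$. In that case the eigenvalues of $K$ are exactly the $\beta_l$.

\emph{Lower bound.} We may assume that $\prod_l\beta_l>0$. Iterate (\ref{avg}) from $H=I$. This gives $T^N(I)\ge ZH_NZ^*$ with $H_N>0$ and $\det H_N\ge(\prod_l|\lambda_l|^2\beta_l)^N$. The left inequality in (\ref{iid}) follows.

\emph{Upper bounds.} We may assume that $r_0>0$. We use a resolvent argument of the kind familiar in Perron--Frobenius theory \cite{LN}. For $\lambda>r_0$ put $S_\lambda=\sum_{N\ge0}\lambda^{-N}T^N(I)$. Monotonicity and superadditivity give $T(S_\lambda)\ge\lambda(S_\lambda-I)$. Since $\|T^N(I)\|\ge r_0^N$, we have $\tr S_\lambda\to\infty$ as $\lambda\downarrow r_0$. By upper semicontinuity, a limit point $X$ of $S_\lambda/\tr S_\lambda$ satisfies
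\[
r_0X\le T(X)\le A'XA .
\]
The range $W$ of $X$ is therefore contained in $A'W$, so $W\in\W_1$. Write $X=ZHZ^*$ with $H>0$. Then (\ref{avg}) yields
\[
K\ge r_0\,YY^*,\qquad Y=H^{-1/2}\hat A^{-1}H^{1/2}.
\]
The eigenvalues of $Y$ are the $\lambda_l^{-1}$, so Schur's inequality gives $\tr YY^*\ge\sum_l|\lambda_l|^{-2}$. Taking traces proves the right inequality in (\ref{iid}). In the nested case, taking determinants gives $\prod_l\beta_l\ge r_0^d\prod_l|\lambda_l|^{-2}$, which proves equality on the left.

\emph{The case $A=aI$.} Let $\lambda>r_0$, and choose constant gains with rate less than $\lambda$. Let $\mathcal{L}$ be the linear map obtained by inserting these gains in (\ref{var}) and averaging over $\pi$. Then $P=\sum_{k\ge0}\lambda^{-k}\mathcal{L}^k(I)>0$ satisfies $T(P)\le\mathcal{L}(P)\le\lambda P$.

For any $W\in\W_1$, the matrix $H=(Z^*P^{-1}Z)^{-1}$ is the largest one with $ZHZ^*\le P$. Since $T(ZHZ^*)\le\lambda P$, formula (\ref{avg}) gives $a^2H^{1/2}KH^{1/2}\le\lambda H$. Thus $a^2K\le\lambda I$, and (\ref{K}) gives $a^2\sum_l\beta_l\le\lambda d$. Letting $\lambda\downarrow r_0$ proves equality on the right. \hfill$\Box$

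\medskip\noindent
{\bf Remark 4}\ \ For $A=aI$ with $a\ne0$, Theorem 5 says that the system is stabilizable without preview if and only if
\[
(1-a^{-2})\dim W<\sum_i\pi_i(1-\kappa_i)\dim(C_i'W)\qquad\text{for every subspace }W\ne0 .
\]
This is a strict version of the dimension condition for Brascamp--Lieb inequalities \cite{BCCT}. The sum $\sum_l|\lambda_l|^{-2}$ in (\ref{iid}) also appears in the threshold of \cite{ACR} for uniformly distributed actuation directions.

\medskip\noindent
{\bf Corollary 1}
\begin{itemize}
\item[(i)] Let Assumption 1 hold, let $A_i=A$ and $\rho_{ij}=\pi_j$, and let the ranges of the $C_i$ be nested. Then the GARE-MJ (\ref{gare}), with possibly indefinite weights, has a mean square stabilizing solution if and only if $\prod_l|\lambda_l|^2\beta_l<1$ for all $W\in\W_1$.
\item[(ii)] Let $(A,C)$ be stabilizable, $Q>0$, $R>0$ and $0\le\kappa<1$. The modified algebraic Riccati equation
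\[
P=A'PA+Q-(1-\kappa)A'PC(R+C'PC)^{-1}C'PA
\]
has a positive definite solution if and only if $\kappa<\kappa_c$. Here $\kappa_c$ is given by (\ref{kc}), and an empty minimum is $+\infty$.
\end{itemize}

\emph{Proof.} By Lemma 2, a stabilizing solution exists exactly when $r_0<1$. So (i) follows from Theorem 5.

The equation in (ii) is (\ref{gare}) with $L=1$ and control weight $R/(1-\kappa)$. A positive definite solution is a Lyapunov matrix for its own gain. Together with Lemma 2, this shows that one exists exactly when $r_0<1$. By Theorem 5, this means that
\[
|\det(A'|_W)|^2\,\kappa^{\dim(C'W)}<1\qquad\text{for all }W\in\W_1 .
\]
If $C'W=0$, the inequality holds by the Hautus test. The remaining inequalities say that $\kappa<\kappa_c$. \hfill$\Box$

\medskip\noindent
{\bf Remark 5}\ \ Let $A$ be unstable. Formula (\ref{kc}) gives $\mathcal{M}(A)^{-2}$ when $C$ has rank one and $\spr(A)^{-2}$ when $C$ is invertible, in agreement with \cite{Sch}. Suppose that $A$ has distinct eigenvalues and that $C$ is generic with $m$ columns. Then $\dim(C'W)=\min(\dim W,m)$ for all $W\in\W_1$, and (\ref{kc}) becomes
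\[
\kappa_c=\min\big\{\spr(A)^{-2},\ \mathcal{M}(A)^{-2/m}\big\}.
\]

\section{Numerical example}

Let
\[
A=\diag\big(\tfrac85,\,2,\,\tfrac52\big),\qquad C_1=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\qquad \kappa_1=\kappa .
\]
Here $q=1$, and $\W_1$ consists of the seven nonzero coordinate subspaces. Any two rows of $C_1$ are independent, so $\rk_1(W)=\min(d,2)$. The largest determinants for $d=1,2,3$ are $5/2$, $5$ and $8$.

\emph{One mode.} Formula (\ref{kc}) gives $\kappa_c=\min\{4/25,\,1/5,\,1/8\}=1/8$. The bounds (\ref{old}) give only $1/64\le\kappa_c\le4/25$.

\emph{Independent failures.} Add a failed mode $C_2=0$ with probability $\pi_2=1/20$. The actuator ranges are nested. By Theorem 5, $r_0<1$ if and only if $\frac1{20}+\frac{19}{20}\kappa<\frac18$, that is, $\kappa<3/38\approx0.0789$. With preview, (\ref{q1}) gives
\begin{equation}\label{ex}
r_\infty=\max\Big\{\tfrac{25}{4}\,s(\kappa),\ 4\,s(\kappa^{2/3})\Big\},\qquad s(z)=\spr\big(\diag(z,1)\rho\big).
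\end{equation}
Here $s(z)=\frac1{20}+\frac{19}{20}z$, so the threshold rises to $\min\{11/95,\,(4/19)^{3/2}\}\approx0.0966$.

\emph{Longer failures.} Keep $\rho_{12}=1/20$ and take $\rho_{22}=1/10$. Formula (\ref{ex}) still applies. For $0<\gamma<1/\rho_{22}$, the inequality $\gamma s(z)<1$ is equivalent to $\gamma z(\rho_{11}-\gamma\det\rho)<1-\gamma\rho_{22}$. The threshold with preview is therefore $\min\{8/85,\,5^{-3/2}\}\approx0.0894$.

\emph{A resonant plant.} Finally, take $A=\diag(2,-2)$, $C_1=(1,1)'$ and $C_2=0$, with i.i.d.\ modes. Put $\beta=\pi_2+\pi_1\kappa$. Now $q=2$, and the maximum in Theorem 3 is attained at the line spanned by $(1,-1)'$. It gives $r_\infty=4\sqrt\beta$. Theorem 5 gives $r_0=4\sqrt\beta$ as well, so preview does not improve the rate of this plant. For $\kappa=0$ the critical failure probability is $1/16$, the value found for the dual filtering problem in \cite{PS}.

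\section{Conclusions}

For Markov jump systems whose input is multiplied by a scalar white noise, the best mean square rate with finite mode preview is determined by open-loop determinants and actuator ranks. The formula is finite for a common state matrix, and it reduces to singular values for generic data with positive noise levels. Without preview, we obtained the exact rate for a common state matrix and i.i.d.\ modes, when the actuator ranges are nested or the state matrix is a multiple of the identity. This includes the critical loss probability for any number of inputs. Exact formulas for a general chain without preview, and for state-dependent noise, are not obtained here.

\end{document}
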